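# Sharp Makespan Asymptotics for Random Generalized Sliding-Tile Puzzles with Sublinearly or Superlinearly Many Escorts

Claude

*Autonomous unpublished manuscript*

## Abstract

In the generalized sliding-tile puzzle (GSTP), labeled tiles on an $m_1\times m_2$ board are rearranged through $k$ empty cells, called escorts, and many straight trains of tiles may slide at once. Gozon and Yu determined the optimal makespan of random instances up to constant factors. For boards of bounded aspect ratio, we determine it up to a factor $1+o(1)$ whenever $k$ is of smaller or larger order than the side length $m$. If $k=o(m)$, every feasible instance can be solved in $(2+o(1))m_1m_2/k$ steps, and almost every instance needs that many. If $k/m\to\infty$ and there are at least $m$ tiles, a random instance has optimal makespan $(1+o(1))(m_1+m_2)$ with high probability. Randomized polynomial-time algorithms attain both bounds within any fixed factor $1+\varepsilon$. The main tool lets each turn of an escort set about $\log_2 m$ switches of a permutation network while the same motion carries other tiles across the board. The range $k=\Theta(m)$ remains open.

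## 1 Introduction

Anyone holding a 15-puzzle can push several tiles of a row with one finger. Gozon and Yu (2024a) built a model of dense robotic storage on this kind of move. Their *generalized sliding-tile puzzle* (GSTP) has $k$ empty cells, or *escorts*, and lets any number of tiles move in one time step. A tile may follow directly behind another only if both move in the same direction. This *corner following constraint* (CFC) reflects the geometry of tightly packed shelves and cars.

The basic design question for such a system is how much time a given number of escorts saves. Gozon and Yu showed that the optimal makespan of a random instance has order $m_1m_2/k+m_1+m_2$. Their upper bounds have explicit leading constants, while their lower bounds are stated up to constant factors.

We find the leading term on both sides of the point where the two terms of their bound meet. Throughout, $m=m_1\le m_2\le\kappa m$ for a fixed $\kappa$, and $N=m_1m_2$. The contributions are as follows.

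- **Few escorts.** For $k=o(m)$, every feasible instance can be solved in $(2+o(1))N/k$ steps (Theorem 5.1). Almost all instances need that many (Lemma 4.1). So $k$ escorts are asymptotically exactly $k$ times as fast as one throughout this range. The case $k=1$ gives $(2+o(1))m^2$ for the diameter of the $(m^2-1)$-puzzle in the multi-tile metric.
- **Many escorts.** For $k/m\to\infty$, a random instance can be solved in $(1+o(1))(m_1+m_2)$ steps with high probability (Theorem 6.1). When there are at least $m$ tiles, this matches the distance that the farthest tile must travel (Lemma 4.2). The result holds under the CFC, at densities as high as $1-\omega(1/m)$.
- **Algorithms.** For each fixed $\varepsilon>0$, randomized polynomial-time algorithms attain these bounds within a factor $1+\varepsilon$.

Together these give one formula. If $k/m$ tends to $0$ or to $\infty$, and there are at least $m$ tiles, then with high probability a random instance has optimal makespan

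$$
(1+o(1))\,\max\left\{\frac{2m_1m_2}{k},\; m_1+m_2\right\}.
$$

| Escorts | Upper bound of Gozon and Yu | Optimal makespan |
|---|---|---|
| $k=1$ | $81N$ | $2N$, worst case and random |
| $k=2$ | $18N$ | $N$, worst case and random |
| $2<k=o(m)$ | $22N/\lfloor k/2\rfloor$ | $2N/k$, worst case and random |
| $k/m\to\infty$, $k\le N-m$ | $34m_2$ | $m_1+m_2$, random |

*Table 1: Leading terms of the makespan on boards of bounded aspect ratio.*

## 2 Related Work

When one tile moves at a time, optimal solution of the $(m^2-1)$-puzzle is NP-hard (Ratner and Warmuth 1990; Demaine and Rudoy 2018). The diameter is $\Theta(m^3)$ (Parberry 1995), and Zhong (2023) obtained the leading terms of the worst and average cases. In that metric, Manhattan distance determines the leading term. In the multi-tile metric, the diameters for $m=3$ and $m=4$ are 24 and 43; see the survey by Adams et al. (2026).

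For parallel motion without the CFC, Demaine et al. (2019) gave a constant-factor approximation of the makespan on grids. Guo and Yu (2022, 2024) combined Rubik tables with highways. On random instances of density up to $1/3$ they reach the asymptotic ratio $1+m_1/(m_1+m_2)$, which is $1.5$ on squares, and their ratio at full density is at least 4. Section 6 follows their pattern of local balancing and long row and column phases. McManamon and Yu (2026) study makespan bounds for synchronous pebble motion on graphs.

The closest work is Gozon and Yu (2024a). We use their description of steps as escort jumps, their rectangular shifts, and their upper bound as a subroutine. Gozon and Yu (2024b) treat colored tiles, with bounds that match up to a logarithmic factor. To our knowledge, the leading constant for labeled tiles has not been published for any $k$.

Making one operation do logarithmically many bits of work goes back to Lupanov (1956). Demaine et al. (2011) used this principle, together with commutators acting on products of row and column sets, to solve Rubik's Cubes in $O(m^2/\log m)$ moves. Our box operations are of the same kind. The main new ingredient here is Lemma 5.6, which extracts the information from the places where many escorts turn simultaneously.

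## 3 Preliminaries

### 3.1 The Generalized Sliding-Tile Puzzle

A *configuration* places $N-k$ labeled tiles on distinct cells. In a *step*, each tile stays or moves to an adjacent cell, and no two tiles end on the same cell. A tile may enter an occupied cell only if the occupant moves in the same direction. The *makespan* of a plan is its number of steps. A *random instance* has independent uniform start and goal configurations, conditioned on feasibility.

An escort *jumps* along a row or column when the tiles it passes each move one cell toward its old position. A step is exactly a set of jumps along pairwise disjoint segments. We use three simple facts.

- Plans can be reversed.
- Surplus escorts may be treated as dummy tiles.
- The $c$ escorts of a row can be moved to any $c$ cells of that row in $2c$ steps, by going through the arrangement in which they are leftmost. Different rows can do this in parallel, and the same holds for columns.

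Logarithms are binary. Constants in $O(\cdot)$ may depend on $\kappa$ but not on $\varepsilon$.

### 3.2 Feasibility and Known Makespan Bounds

With two or more escorts, every instance is feasible. With one escort, half of the instances are feasible. In particular, two configurations with the escort in the same place are mutually reachable exactly when they differ by an even permutation (Wilson 1974).

**Theorem 3.1** (Gozon and Yu 2024a). *On an $a\times b$ board with $1\le k<\min(a,b)$ escorts, every feasible instance can be solved in $O(ab/k)$ steps by a polynomial-time algorithm.*

### 3.3 Rearrangement Tools

The following standard results all have polynomial-time algorithms.

- **Rubik tables** (Szegedy and Yu 2023). Every permutation of a rectangular table is a product of permutations within rows, then within columns, then within rows.
- **Beneš networks** (Beneš 1965). Every permutation of $\{0,1\}^d$ is a product of $2d-1$ layers. Each layer has a prescribed coordinate and swaps some of the pairs that differ only in that coordinate.
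- **Sorting networks** (Batcher 1968). For every $F$, there is a fixed network of $O(\log^2F)$ layers of disjoint switches that can realize every permutation of $F$ items.
- **Odd-even merging** (Baudet and Stevenson 1978). Items stored in $r$ equally large bins on a line can be permuted arbitrarily in $r$ rounds. Each round redistributes items within disjoint pairs of adjacent bins.
- **König's theorem.** A regular bipartite multigraph decomposes into perfect matchings.

## 4 Makespan Lower Bounds

**Lemma 4.1.** *Let $k\le m$ and fix a goal. All but an $e^{-N}$ fraction of the feasible starts need at least $(2-O(1/\log m))N/k$ steps.*

*Proof.* In one step each escort has fewer than $m_1+m_2$ choices, including staying put. So at most $(m_1+m_2)^{k\tau}$ configurations lie within $\tau$ steps of the goal. There are at least $N!/(2\,k!)$ feasible starts. The logarithm of this number is $N\log N-O(N)$, and $\log N=2\log(m_1+m_2)-O(1)$. The claim follows. ∎

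**Lemma 4.2.** *Fix $\varepsilon>0$ and let $k\le N-m$. With high probability, a random instance needs at least $(1-\varepsilon)(m_1+m_2)$ steps.*

*Proof.* Take rectangles in two opposite corners, each spanning an $\varepsilon/3$ fraction of both sides. With high probability, a constant fraction of the tiles start in the first rectangle. Given this, with high probability one of them has its goal in the second. That tile moves at most one cell per step. Feasibility has probability at least $1/2$, so conditioning on it does not affect the conclusion. ∎

## 5 Makespan Upper Bound with Few Escorts

**Theorem 5.1.** *For every $\kappa\ge1$ and $\varepsilon>0$ there is $\delta>0$ such that the following holds for all sufficiently large $m$. If $k\le\delta m$, every feasible instance has a plan of makespan at most $(2+\varepsilon)N/k$. Such a plan can be found in expected polynomial time.*

We prove the bound with $O(\varepsilon)$ in place of $\varepsilon$.

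### 5.1 Proof Outline

A budget of two jumps per tile is tight for two separate reasons. By Lemma 4.1, almost every jump must carry almost $\log m$ bits of information about the instance. Also, rotating the board by $180^\circ$ takes $2N-O(m)$ jumps just to carry tiles across the two center lines. The same jumps must therefore do both the sorting and the transport.

When $k$ is close to $m$, the set of lines used in a step carries only $O(k\log(m/k))$ bits. Most of the information has to come from where each escort turns.

We group the tiles into large packets with a common destination. Escorts run in parallel along routes made of many lanes. The straight parts of a route act as conveyors, and each packet uses one horizontal and one vertical conveyor. At a corner, we choose which horizontal lane continues into which vertical lane. These choices set the switches of Beneš networks that sort the packets internally. A small fraction of the tiles is ignored and is repaired at the end.

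### 5.2 Layout

Let $\varepsilon$ be a sufficiently small power of $1/2$, and define the constants

$$
L=\varepsilon^{-4},\qquad v=L^4,\qquad Q=v^3,\qquad h=Q^2,\qquad u=\varepsilon Q/v .
$$

Choose powers of two $\lambda\in[\log m,\,2\log m)$ and $s\in(m/(2Q),\,m/Q]$. Put

$$
R=\lambda^{18},\qquad g=32R,\qquad b=s/\lambda^2,\qquad w=s/h,\qquad n=s/g .
$$

Take $\delta=\varepsilon/(2Qh)$, so that $k\le\varepsilon w$. Terms $o(\cdot)$ refer to $m\to\infty$ with $\varepsilon$ fixed.

We use the following nested units.

| Unit | Size |
|---|---|
| patch | $h$ rows and $g$ columns |
| window | $b\times b$ cells |
| yard | $s\times s$ cells, or $w\times n$ patches |
| block | $u\times u$ yards |
| district | between $v$ and $2v$ blocks per side |

The *core* is a largest rectangular array of blocks at distance at least $2s$ from the edges of the board. It misses an $O(1/v)$ fraction of the cells. We partition it into $O(\varepsilon^{-2})$ rectangular districts, each with sides at most $2\varepsilon m$.

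**Slots and lanes.** A *slot* is a position within a patch. The tiles in one slot throughout a window form a *sheet*. The tiles in $g$ slots throughout a yard form a *load*. A load has $sw$ tiles, and a yard has room for $h$ loads.

The first row of each patch belongs to a *horizontal lane*, and the second belongs to a *service row*. The middle $g/h$ columns of each patch belong to *vertical lanes*. Thus a yard has $w$ horizontal lanes, and $w$ vertical lanes arranged in $n$ *bundles*. Either family of lanes holds one load.

**Packets.** Let $M$ be the largest multiple of 4 with $vM\le(1-1/L)h$. Fix $F=vMg$ *storage slots* and group them in pairs. The two sheets of a pair in one window form a *packet*. The set $\Omega$ of storage cells in the core has size $(1-O(1/L))N$. A *tray* consists of $g$ packets from each window of a yard, so it is two loads.

Tiles that we keep track of are *cargo*, and the others are *junk*. A slot is *free* in a window if it holds only junk there. Every window will always have at least $hg/(2L)$ free slots. Cargo will always stay at distance at least $s$ from the edges of the board, so we ignore what happens near the edges.

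**Parking.** Between operations, escort $e$ is *parked* at cell $(e,e)$. To park the escorts initially, slide them to the left ends of their rows and then to the tops of their columns. Then apply Theorem 3.1 in the top-left $(k+2)\times(k+2)$ square. This takes $O(k)$ steps. Doing the same to the goal, we may assume that both configurations are parked.

### 5.3 Auxiliary Operations

**Lemma 5.2.** *The following operations are available.*

1. *(Line shift.) Shift any $r$ rows, or any $r$ columns, that meet the core by one cell, in $O(r/k+1)$ steps.*
2. *(Segment shift.) In one yard, shift one chosen segment of each horizontal lane by one cell in a chosen direction, in $O(w/k)$ steps. Only these segments and the service cells below them change.*
3. *(Box operation.) Consider disjoint congruent rectangles in the core, each with $A$ cells and both sides at least 2, whose top-left corners form a product set $I\times J$. Apply the same even permutation to all of them in $O(A^2((|I|+|J|)/k+1))$ steps.*

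*Proof.* (1) To shift row $y$, escort $e$ visits $(y,e)$, $(y,m_2+1-e)$, $(e,m_2+1-e)$ and $(e,e)$. Up to $k$ escorts can do this at once for distinct rows. Reversing the motion gives the other direction. Columns are symmetric.

(2) An escort goes down its own column to the service row and jumps to the cell below one end of the segment. It circles the two-row rectangle formed by the segment and the service row. It then retraces its approach, which undoes the effect of the approach. Different lanes give disjoint jumps.

(3) Take pairwise nonadjacent rows $I'$ and pairwise nonadjacent columns $J'$. Shift the rows right, the columns down, the rows left and the columns up. The net effect is the 3-cycle

$$
(y,x-1)\to(y,x)\to(y-1,x)\to(y,x-1)
$$

at every $(y,x)\in I'\times J'$. Changing the directions gives the other L-shaped 3-cycles. So we can apply any one L-shaped 3-cycle in all boxes at once.

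A 3-cycle on three consecutive collinear cells is a product of $O(1)$ L-shaped ones. Order the cells of a box along a snake. Insertion sort writes any even permutation as a product of $O(A^2)$ 3-cycles on consecutive cells. ∎

A *restack* applies one permutation of the slots to all patches of a window or yard. It is a box operation, since its parity can be corrected by swapping two free slots. It takes $\operatorname{polylog}(m)\,w/k$ steps. We will use only polylogarithmically many restacks, so their total cost is $o(N/k)$. We use them without comment to clear lanes and to put sheets in convenient slots.

A position in a packet is a binary string. One *side bit* selects the sheet, and the other bits give the row and column of the patch within the window.

**Lemma 5.3.** *In all packets of a tray, the side bit can be exchanged with any other given bit in $O(bw/k)$ steps, without moving other cargo.*

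*Proof.* Consider the bit of value $2^r$ in the patch column. Put the side-1 sheets in the horizontal lanes and shift these lanes right by $2^r g\le b$ cells. In the patches of this yard whose column has that bit set, use a box operation to swap each side-0 slot with the lane slot of its partner. Then shift the lanes back. For a bit of the patch row, use the vertical lanes. ∎

**Lemma 5.4.** *Apart from restacks, the following bounds hold.*

1. *All yards can simultaneously pass one load each to their neighbors in a given direction in $O(sm/(hk))$ steps.*
2. *The storage sheets can be permuted arbitrarily within every district, each sheet moving rigidly, in $O(\varepsilon N/k)$ steps in total.*

*Proof.* For (1), put the loads in the lanes, leave all other lane slots free, and shift all $O(m/h)$ lanes of that direction by $s$ cells.

Shifting by $b$ instead lets each window pass $g$ sheets to a neighbor. Alternating the two directions $h$ times performs arbitrary exchanges within disjoint pairs of adjacent windows, in $O(bm/k)$ steps.

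For (2), regard a district as a Rubik table. It has one row for each row of windows and $F$ columns for each column of windows. Odd-even merging performs each of the three phases in $O(\varepsilon m/b)$ rounds of exchanges. All districts work in parallel. ∎

**Lemma 5.5.** *Two mutually reachable parked configurations that differ on $O(N/L)$ cells are joined by a plan of $O(\varepsilon N/k)$ steps.*

*Proof.* Mark the tiles on these cells in the first configuration. Let $E=\Theta(\varepsilon^4N)$, with $E\ge\varepsilon^4N$, bound their number. Put $t=\lceil3\sqrt E/\varepsilon\rceil=\Theta(\varepsilon m)$. The *left band* consists of the first $t+3$ columns and the *top band* of the first $t+3$ rows. By Theorem 3.1, a band containing all escorts can be rearranged in $O(\varepsilon N/k)$ steps.

It suffices to find a plan of this length that brings all marked tiles and all escorts into the top band. Applied to both configurations, that plan makes them equal outside the band. We then join them inside the band and reverse the plan. For $k=1$ the middle instance is feasible, because the two configurations differ by an even permutation.

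*Sweeping a strip.* Cut the board into horizontal strips of height between $1/\varepsilon$ and $2/\varepsilon$. One escort sweeps a strip as follows, in coordinates local to the strip. The escort is at $(2,x)$, and a train of marked tiles in row 1 ends at $(1,x)$. All marked tiles of the strip lie in columns at most $x+2$. Initially $x=m_2-2$ and the train is empty.

In each iteration, the escort first circles a two-row rectangle to move the train one cell left. If columns $x,x+1,x+2$ now contain a marked tile, it rearranges these columns to put that tile at $(1,x)$ and returns to $(2,x)$. This takes $O(1/\varepsilon)$ steps by Theorem 3.1. Otherwise the escort moves one cell left and $x$ decreases.

Stop when $x=t+1$ or when the train has $t$ tiles. In the latter case call the strip *heavy*. A sweep takes $O(m+t/\varepsilon)=O(m)$ steps. If the strip is not heavy, its marked tiles end in the left band.

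*The two passes.* Give each escort a consecutive run of strips, to be swept from top to bottom. It moves between strips along column 1. This pass takes $O(\varepsilon N/k)$ steps. The trains are disjoint, so at most $E/t$ strips are heavy. Hence the marked tiles outside the left band lie in at most $2E/(\varepsilon t)$ rows.

Now cut the part to the right of the left band into vertical strips of the same widths. Bring the escorts there by rightward jumps in distinct top rows. These jumps only move tiles left within their rows. Each vertical strip then has at most $4E/(\varepsilon^2t)<t$ marked tiles, so the transposed pass has no heavy strips.

All marked tiles now lie in the two bands. Rearrange the top band to bring the escorts into the left band. Then rearrange the left band to bring its marked tiles and the escorts into the top band. ∎

### 5.4 Routes and Corners

Let $X_1,\dots,X_\ell$ be yards whose yard rows differ pairwise by at least 3, and likewise their yard columns. Let $C_i$ be the yard in the row of $X_i$ and the column of $X_{i+1}$. The associated *route* is

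$$
\text{top edge}\to X_1\to C_1\to X_2\to C_2\to\cdots\to X_\ell\to\text{left edge}.
$$

Its $2\ell$ sides are alternately vertical and horizontal, and each has $w$ lanes. The yards $X_i$ and $C_i$ are its *corners*. Corners and yards where two sides cross are *junctions*. A *leg* is the run of yards strictly between two consecutive junctions.

In a *tour*, an escort traverses the route backward along one lane of each side, so the tiles move forward. It reaches the route along its own column and returns to its parking cell along its own row. A tour has $2\ell+2$ jumps. Up to $k$ tours that use distinct lanes on every side can run simultaneously.

A *lap* consists of $w$ tours that use every lane of every side exactly once. It is specified by an arbitrary perfect matching between horizontal and vertical lanes at each corner. Its length is

$$
(2\ell+2)\lceil w/k\rceil\le(1+\varepsilon)(2\ell+2)\,w/k. \tag{1}
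$$

Outside the junctions, a lap advances every lane by one cell, whatever the matchings are. Only junk will enter or leave a junction during a lap.

Put $T=n/R$ and $D=\log T=(1-o(1))\log m$. The next lemma sets $D$ switches in each of the $wn$ patches of a corner using about $wn$ turns.

**Lemma 5.6.** *Consider a corner whose lanes and service rows are free, and $D$ disjoint pairs of its other slots. For each patch $(i,j)$, let $z(i,j)\in\mathbb F_2^D$ specify which pairs are to be swapped. These swaps can be performed during $(1+\lambda^{-2})n$ laps, by choosing the matchings at this corner and inserting $O(\varepsilon nw/k)$ steps between laps. The inserted operations have no net effect on other cargo.*

*Proof.* By symmetry, assume that the horizontal side is attached on the right. Number the patch columns $1,\dots,n$ from the left, and write $[j]=\{1,\dots,j\}$. Put $\eta=\lambda^{-2}$ and $H=\lambda^6$. List the elements of $\mathbb F_2^D$ as $x_1,\dots,x_T$.

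*Registers.* In each patch, reserve $W=2D(2H\lambda+1)=O(\lambda^8)$ consecutive cells of the horizontal lane, starting at column $24R$ of the patch. Divide them into $2D$ *tracks* of length $2H\lambda+1$. Restack the $2D$ tiles to the rear ends of their tracks. These tiles form *register* $(i,j)$. They are shifted together, and their common forward displacement is the *offset*.

The offset will stay within $2R$ of zero. So the register stays in its patch and away from the vertical lanes. Consequently, a turn between horizontal lane $i$ and bundle $j'$ advances exactly the registers $(i,j)$ with $j\ge j'$.

Let $\Phi_t$ be the box operation that, for each pair selected by $x_t$, exchanges its two tracks at all odd offsets. Junk in the service row corrects the parity. Suppose that we apply $\Phi_t$, shift a register, and apply $\Phi_t$ again, and that both offsets lie in $[0,2H\lambda]$. Then the pairs selected by $x_t$ are swapped if the shift was odd. No pair is swapped if it was even.

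*Choosing the turns.* Choose independent uniform vectors $y_i,y'_j\in\mathbb F_2^D$. Before loading the registers, perform the swaps given by $y'_j+(j\bmod2)\,y_i$, and add this vector to $z(i,j)$. This takes $2D$ box operations, because each coordinate of each summand is supported on a product set.

Put $z(i,0)=0$ and define $t(i,j)$ by

$$
x_{t(i,j)}=z(i,j)+z(i,j-1).
$$

For fixed $i$, the variables $t(i,j)$ are independent and uniform, because of the $y'_j$. For fixed $j$, they are independent and uniform, because of the $y_i$. There will be $T$ rounds. In round $t$ we schedule one turn between lane $i$ and bundle $j$ whenever $t(i,j)=t$.

For a given lane $i$ and a set $J\subseteq[n]$, put

$$
N_t(J)=|\{j\in J:t(i,j)\le t\}|.
$$

Call a dyadic interval $J\subseteq[n]$ *long* if $|J|\ge H$. For long $J$, put

$$
p_J=\max(1,HT/|J|),\qquad \mu_J=p_J|J|/T\ge H.
$$

The multiples of $p_J$, including 0 and $T$, are the *checkpoints* of $J$. We require two properties.

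- (a) For every lane and every long $J$, the count $N_t(J)$ increases by $(1\pm\eta)\mu_J$ between consecutive checkpoints.
- (b) In every round, every bundle has at most $(1+\eta)Rg/h$ scheduled turns.

By the Chernoff bound, each of these polynomially many conditions fails with probability at most $2e^{-\lambda^2/3}$. We redraw the vectors during planning until all conditions hold.

*The laps of a round.* Property (a) for $J=[n]$ says that each horizontal lane has $(1\pm\eta)R$ scheduled turns. Distribute the turns of each bundle evenly among its lanes. By (b), the resulting bipartite multigraph on the lanes has maximum degree at most $(1+\eta)R$. Add spurious edges to make it regular of that degree. König's theorem then gives the matchings for $(1+\eta)R$ laps.

After these laps, undo the effect of each spurious turn on the registers by a backward segment shift. There are at most $2\eta R$ such turns per lane. Register $(i,j)$ has now advanced by exactly $N_t([j])-N_{t-1}([j])$.

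*Pulling the registers back.* Let $\mathcal D(j)$ be the partition of $[j]$ into at most $\lambda$ dyadic intervals given by the binary expansion of $j$. For long $J$, let $K_t(J)$ be the count at the last checkpoint not after $t$, rounded down to an even number. For other $J$, put $K_t(J)=0$. At the end of round $t$, we pull register $(i,j)$ back by

$$
\sum_{J\in\mathcal D(j)}\bigl(K_t(J)-K_{t-1}(J)\bigr). \tag{2}
$$

This amount is even. The resulting offset is $\sum_{J\in\mathcal D(j)}(N_t(J)-K_t(J))$. Each summand lies in $[0,2H]$, by (a) for long intervals and trivially for the others. So the offset lies in $[0,2H\lambda]$.

At a checkpoint, the increment of $K_t(J)$ is $\mu_J+e$ with $|e|\le2\eta\mu_J$. For a given $J$, the indices $j$ with $J\in\mathcal D(j)$ form an interval. So $|e|$ segment shifts account for the term $e$. The bound on $|e|$ is the same in all lanes, and the lanes work in parallel. Over all rounds, the number of these shifts per lane is at most

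$$
\sum_{J\text{ long}}2\eta|J|=O(\eta\lambda n)=O(n/\lambda).
$$

The terms $\mu_J$ in (2) sum to a distance $d_t(j)\le R+H\lambda\le2R$. This distance does not depend on the lane, which lets several lanes share the work of removing it.

We treat the binary digits of $d_t(j)$ one at a time. Divide the patch rows into consecutive groups of $1/\varepsilon$. For the digit $2^r$, do the following in the patch columns where that digit is set.

1. Move the $W$-cell segments containing a group's registers side by side into the group's first service row. This is one box operation, with boxes of size $(h/\varepsilon)\times(W/\varepsilon)$.
2. Shift these $\varepsilon w$ service rows backward by $2^r$ cells.
3. Return the segments to their lanes by a second box operation.
4. Undo the row shifts.

Tiles from neighboring yards enter by at most $2R$ cells, so they do not meet the boxes. Step 4 restores them. Since $k\le\varepsilon w$, the row shifts for all digits cost $O(\varepsilon Rw/k)$ steps. The box operations cost at most a constant depending on $\varepsilon$ times $\lambda^{17}w/k$, which is $o(Rw/k)$.

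During a round, the laps advance a register by at most $(1+\eta)R$. The terms $e$ move it by at most $4\eta R$ in total. This proves the claimed bound of $2R$ on the offset.

*Result.* Begin and end round $t$ with $\Phi_t$. Since (2) is even, the total swap vector applied to register $(i,j)$ is

$$
\sum_{t=1}^T\bigl(N_t([j])-N_{t-1}([j])\bigr)x_t
=\sum_{j'\le j}x_{t(i,j')}=z(i,j).
$$

Its final offset is $j\bmod H$. This does not depend on $i$, so the four-step procedure removes it. A restack returns the tiles to their slots.

We used $(1+\eta)RT=(1+\eta)n$ laps. The four-step procedures cost $O(\varepsilon nw/k)$ steps in total. All other inserted operations cost $o(nw/k)$. ∎

**Lemma 5.7.** *Suppose that the first yard of each leg of a route holds up to $M$ loads to be transported. Suppose that each corner holds up to $M/4$ trays, with a prescribed permutation for each of their packets. In*

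$$
(1+O(\varepsilon))(2\ell+2)\,Msw/k
$$

*steps, the loads can be carried rigidly to the last yards of their legs and all the permutations can be applied. Other cargo is unaffected.*

*Proof.* Clear the lanes of the route and the service rows of its corners. Every $s$ laps, the contents of the lanes advance by one yard. At these times, restack a new load into the lanes of each leg's first yard, and replace the load in its last yard by junk. Then no cargo enters a junction. A leg has $O(Q)$ yards and $M\ge Q/\varepsilon$, so $(1+O(\varepsilon))Ms$ laps complete the transport.

Meanwhile, each corner processes its trays one at a time. A packet has $2b^2/(hg)$ positions, so its Beneš network has $(4+o(1))\log m$ layers. To execute a layer, use Lemma 5.3 to make its coordinate the side bit. Then apply Lemma 5.6 $\lceil g/D\rceil$ times and undo the exchange of bits. One tray takes

$$
(4+o(1))\log m\cdot\lceil g/D\rceil\cdot(1+\lambda^{-2})n=(4+o(1))s
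$$

laps. So $M/4$ trays take $(1+o(1))Ms$ laps. Different corners share the same laps, since their matchings can be chosen independently.

The operations inserted by Lemma 5.6 cost $O(\varepsilon Msw/k)$ steps per corner. The exchanges of bits cost $O(\lambda Mbw/k)=o(Msw/k)$ per corner. Adding the cost (1) of the laps proves the claim. ∎

### 5.5 The Complete Algorithm

We first reduce an arbitrary permutation to one that keeps packets together.

**Lemma 5.8.** *For every permutation $\pi$ of $\Omega$, one can compute a permutation $\sigma'\beta\chi\alpha\sigma$ that agrees with $\pi$ on all but $o(N)$ cells. Here $\chi$ maps each packet bijectively onto a packet, and each of $\sigma,\sigma',\alpha,\beta$ can be executed in $o(N/k)$ steps.*

*Proof.* For each of the $F/2$ pairs of storage slots, choose an independent uniform bit string. Let $\sigma$ add this string, modulo 2, to the patch coordinates of the corresponding packet in every window. Choose $\sigma'$ in the same way. Both are involutions.

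To flip a coordinate bit in selected packets, exchange it with the side bit, restack, and exchange it back. There are $O(\lambda)$ bits and a constant number of trays. By Lemma 5.3, $\sigma$ and $\sigma'$ therefore cost $o(N/k)$ steps.

Put $\pi'=\sigma'\pi\sigma$. Let $Y$ be the number of windows and $P$ the number of patches in a window. For windows $A,B$, let $Pa_{AB}$ be the number of cells that $\pi$ sends from $A$ to $B$.

Fix a patch of $A$. The number of its cells that $\pi'$ sends to $B$ is a sum of $F/2$ independent variables in $[0,2]$, with mean $a_{AB}$. By Hoeffding's inequality, it is within $\lambda\sqrt F$ of its mean except with probability $2e^{-\lambda^2}$. The same holds for the number of cells that a patch of $B$ receives from $A$. Redraw until all these bounds hold.

Let $r_{AB}$ be the largest even integer at most $\max(0,a_{AB}-\lambda\sqrt F)$. In every patch of $A$, select $r_{AB}$ cells sent to $B$. In every patch of $B$, select $r_{AB}$ cells received from $A$. Match the two selections by a bijection that agrees with $\pi'$ whenever a cell and its image are both selected.

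Over all pairs of windows, at most $2Y^2P(\lambda\sqrt F+2)$ cells are left unselected or are matched differently from $\pi'$. We have $|\Omega|=YPF$, $F\ge\lambda^{18}$, and $Y$ is at most a constant times $\lambda^4$. So this number is $o(N)$.

For each $A,B$, the bijection defines an $r_{AB}$-regular bipartite multigraph between the patches of $A$ and those of $B$. Decompose it into perfect matchings and group these in pairs. Assign to each such pair its own packet in $A$ and its own packet in $B$. There is room, since $\sum_Br_{AB}\le F$ and $\sum_Ar_{AB}\le F$.

Let $\alpha$ move the selected source cells into their assigned packets. Let $\beta$ move the assigned target packets onto the selected target cells. Both act within patches. Let $\chi$ follow the matchings. Extend the three maps to permutations of the same kinds.

It remains to execute $\alpha$ and $\beta$. Each consists of $O(\log^2F)$ layers of switches between slots. In each yard, perform a layer by $O(F/D)$ applications of Lemma 5.6, using the route with that yard as its only corner. One layer costs $O(N/(Dk))$ steps over the whole board. Since $\log^2F=o(D)$, the total is $o(N/k)$. ∎

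*Proof of Theorem 5.1.* Choose a permutation $\pi$ of $\Omega$ that agrees with the required rearrangement wherever a tile's start and goal both lie in $\Omega$. By Lemmas 5.5 and 5.8, it suffices to execute $\chi$ on all but an $O(1/L)$ fraction of the packets in $(2+O(\varepsilon))N/k$ steps. Whenever we discard a packet, its tiles become junk.

*Paths of blocks.* For each ordered pair of districts, divide the packets going from the first to the second into groups that each fill the storage of one block. Discard the remainder. There are $O(\varepsilon^{-4})$ pairs of districts and $\Omega(v^2/\varepsilon^2)$ blocks, so the discarded fraction is $O(1/L)$.

Assign distinct source blocks and distinct target blocks to the groups, in the correct districts. Extend this assignment to a permutation $\varphi$ of the blocks. Let $\gamma$ permute the blocks of each district uniformly at random, and put $\psi=\gamma\varphi$. Then $\psi$ still sends each group to its correct district.

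Call a block $B$ *bad* if $B,\psi B,\dots,\psi^{2L-1}B$ do not lie in pairwise distinct block rows and columns. Reveal this sequence one term at a time. Until a conflict occurs, the next term is uniform among at least $v^2-2L$ blocks of some district. Only $O(Lv)$ of these conflict with earlier terms. So a block is bad with probability $O(L^2/v)$. Redraw $\gamma$ until the fraction of bad blocks is $O(L^2/v)$.

Discard the cycles of $\psi$ of length less than $2L$, all of whose blocks are bad. Cut the other cycles into paths of between $L$ and $2L$ blocks. Discard each path whose first block is bad. In each remaining path, discard the group that leaves the last block. The discarded fraction is $O(L^3/v+1/L)=O(1/L)$.

Use Lemma 5.4(2) to place each remaining group in its source block. The main phase will move each group one block along its path and apply the internal permutations prescribed by $\chi$. A second use of Lemma 5.4(2) then places the packets at their targets. These two uses cost $O(\varepsilon N/k)$ steps.

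*The main phase.* We process the paths one after another. Consider a path of $\ell$ blocks. For each of the $u^2$ positions of a yard within a block, the yards at that position define a route $X_1,\dots,X_\ell$. Divide the storage of each $X_i$ with $i<\ell$ into $v$ *batches* of $M$ loads. Each batch is $M/2$ trays.

The work proceeds in stages, each with three parts.

1. Every batch due to travel is passed from its junction to the first yard of the next leg.
2. Lemma 5.7 is applied to the $u^2$ routes, one after another.
3. Every traveling batch is passed from the last yard of its leg to the next junction.

Batch $r$ of $X_i$ has half of its trays permuted at $X_i$ in stage $r$. It then travels toward $X_{i+1}$ at one leg per stage. It pauses for one stage at $C_i$, where its other trays are permuted. Each leg and each corner thus serves at most one batch per stage. A side has $O(L)$ legs, so $v+O(L)$ stages suffice.

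A yard is a junction of at most one of the $u^2$ routes, and it has at most four neighbors. A yard $X_i$ with $i<\ell$ starts sending batches no later than it starts receiving them, and the old contents of $X_\ell$ are junk. So no yard exceeds its storage by more than $O(M)=O(h/v)$ loads. This preserves the required supply of free slots.

*Counting steps.* We have $\ell\ge L$ and $vMsw\le hsw=s^2$. So the applications of Lemma 5.7 to one route take at most

$$
(v+O(L))(1+O(\varepsilon))(2\ell+2)\frac{Msw}{k}
\le(2+O(\varepsilon))\frac{\ell s^2}{k}
$$

steps. Every yard occurs as an $X_i$ in at most one route. Summing over the routes gives $(2+O(\varepsilon))N/k$.

Parts 1 and 3 of a stage serve all $u^2$ routes at once. By Lemma 5.4(1), they take $O(Msm/(hk))=O(N/(vQk))$ steps. There are $O(v^2/\varepsilon^2)$ paths and $O(v)$ stages per path. Their total cost is therefore $O(N/(\varepsilon^2vk))=O(\varepsilon N/k)$.

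The plan uses a bounded number of routes and stages, so the number of restacks is polylogarithmic, as promised. Every random choice can be checked in polynomial time and succeeds with probability at least $1/2$. Hence the expected running time is polynomial. ∎

## 6 Makespan Upper Bound with Many Escorts

Once $k/m$ is large, Theorem 3.1 makes local sorting fast. It remains to move tiles over long distances at almost unit speed despite the CFC.

**Theorem 6.1.** *For every $\kappa\ge1$ and $\varepsilon>0$ there is $K$ with the following property. Let $k\ge Km$, let the goal be arbitrary, and let the start be uniformly random. With probability $1-o(1)$, a randomized polynomial-time algorithm finds a plan of makespan at most $(1+\varepsilon)(m_1+m_2)$.*

*Proof.* Fix a large integer $q$. Cut the board into a $q\times q$ array of nearly equal rectangular *regions*. Put $p=\lceil m/q^5\rceil$, and let $m_i'$ be the largest multiple of $p$ not exceeding $m_i$. Define

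$$
Z=\{(y,x):y\le m_1',\ x\le m_2',\ x\equiv y\pmod p\}.
$$

Each of the first $m_1'$ rows contains $\ell=m_2'/p=\Theta(q^5)$ cells of $Z$. Each of the first $m_2'$ columns contains $m_1'/p=\Theta(q^5)$. Choose $K$ so that $k\ge2|Z|$.

Every region contains at least $m/q$ cells of $Z$. Suppose that the escorts occupy $Z$. Then a region, or a union of two adjacent regions, can be rearranged arbitrarily in $O(m/q)$ steps. To do so, apply Theorem 3.1 with $\lfloor m/(2q)\rfloor$ of its escorts. Disjoint regions can work in parallel.

*Placing the escorts.* In both the start and the goal, designate $2|Z|$ escorts as candidates and label the others as dummy tiles. In the start, make these choices uniformly at random.

Put $a=\sqrt{2|Z|}$. Fewer than $a$ columns contain more than $a$ candidates. The candidates in those columns number at most $a$ per row, and the others number at most $a$ per column. One of these two classes has at least $|Z|$ members. Keep $|Z|$ of them as escorts, and label the remaining candidates as dummies too.

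By symmetry, suppose that each row has at most $a$ escorts. Move them within their rows, assigning them cyclically to the first $m_2'$ columns. Each of these columns now has as many escorts as cells of $Z$. Moving within columns puts the escorts on $Z$. This takes $o(m)$ steps. Treat the goal in the same way, and reverse that motion at the end.

These motions depend only on the positions of the candidates. Given those positions, all but $O(m)$ of the labels are still uniformly distributed. Let $n(A,B)$ count the tiles that must now go from region $A$ to region $B$. Concentration of the hypergeometric distribution gives, with high probability,

$$
n(A,B)=N/q^4+o(N)\qquad\text{for all }A,B. \tag{3}
$$

*A fixed horizontal permutation.* Within each row of regions, pair consecutive rows among the first $m_1'$ into *rings*. In a ring, move the $\ell$ escorts of the upper row to its right end and those of the lower row to its left end.

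In $\ell$ steps, the upper tiles move $\ell$ cells right and the lower tiles move $\ell$ cells left. In one further step, the $\ell$ leftmost lower tiles move up and the $\ell$ rightmost upper tiles move down. The escorts are then back at their ends. All these steps obey the CFC. The mirror image of this motion turns the ring the other way.

Let $f$ be the function of period $2m_2$ with $f(x)=|x|$ on $[-m_2,m_2]$. Given $\theta\in[-m_2,m_2]$, repeat the motion $\lfloor|\theta|/\ell\rfloor$ times in the direction given by the sign of $\theta$. Then return the escorts to $Z$ within their rows. A tile from column $x$ ends within $O(\ell)$ columns of $f(x+\theta)$ if it started in the upper row, and of $f(x-\theta)$ otherwise.

Give the rings in each row of regions equally spaced values of $\theta$, and run all rings in parallel. This defines a fixed permutation $\omega$ of the cells outside $Z$. It takes at most $(1+1/\ell)m_2+O(\ell)$ steps.

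For uniform $\theta$, the value $f(x\pm\theta)$ is uniform on $[0,m_2]$. At most $p+1$ rows in each row of regions belong to no ring. Hence, for regions $A,C$ in the same row, $\omega$ sends

$$
r(A,C)=N/q^3+O(N/q^6)
$$

tiles from $A$ to $C$. Define a vertical permutation $\omega'$ in the same way. Its counts $c(C,B)$, for regions in the same column, satisfy the same estimate.

*Making the counts exact.* Write $|C|$ for the number of cells of $C$ outside $Z$. For each $C$, consider the matrix $r(A,C)c(C,B)/|C|$, with $A$ in the row of $C$ and $B$ in its column. Its row sums $r(A,C)$ and column sums $c(C,B)$ are integers. By integrality of network flows, its entries can be rounded to adjacent integers without changing these sums.

Every pair $(A,B)$ determines one such $C$. We thus obtain integers

$$
n^*(A,B)=N/q^4+O(N/q^7)
$$

with $\sum_Bn^*(A,B)=|A|$ and $\sum_An^*(A,B)=|B|$.

Order the regions along a snake as $A_1,\dots,A_{q^2}$, and put

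$$
e_i(B)=\sum_{j\le i}\bigl(n(A_j,B)-n^*(A_j,B)\bigr).
$$

Move $e_i(B)$ tiles destined for $B$ from $A_i$ to $A_{i+1}$, with negative values meaning the opposite direction. Since $\sum_Be_i(B)=0$, this is an exchange of equally many tiles. By (3), $e_i(B)=O(N/q^5)$, so for large $q$ each region has enough tiles for both of its exchanges. Perform the exchanges for odd $i$ and then for even $i$. This takes $O(m/q)$ steps and changes the counts to $n^*$.

*Routing.* Arrange each region so that $\omega$ takes every tile to the column of regions containing its goal. The row sums above make this possible. Execute $\omega$. Next, arrange each region so that $\omega'$ takes every tile to its goal region, which the column sums make possible. Execute $\omega'$, and finish within the regions.

The makespan is $(1+O(q^{-5}))(m_1+m_2)+O(m/q)+o(m)$. Taking $q$ large proves the theorem. ∎

## 7 Conclusion and Discussion

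On boards of bounded aspect ratio, random GSTP instances have two sharp regimes. For $k=o(m)$, the optimal makespan is $(2+o(1))m_1m_2/k$, and no feasible instance is asymptotically harder. For $k/m\to\infty$ with at least $m$ tiles, it is $(1+o(1))(m_1+m_2)$ with high probability.

The results are asymptotic. In particular, the board sizes required by Section 5 are far beyond practical use. We have not determined the leading constant for $k=\Theta(m)$, the worst-case constant with many escorts, or the behavior on boards of unbounded aspect ratio. The first of these is the most natural next question: does $\max\{2m_1m_2/k,\,m_1+m_2\}$ remain the correct leading term when its two arguments are comparable?
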